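\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mus}{\mu_{\mathrm{s}}}
\newcommand{\mur}{\mu_{\mathrm{rep}}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}

\begin{document}

\title{On the Service Rate Gain of Coding over Replication in Distributed Storage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For exponential waiting times and an integer storage budget $m$, replication is known to have the highest average service rate among quasi-symmetric allocations. In this paper, we ask by what factor an arbitrary allocation can beat replication when the waiting time distribution ranges over one of four standard aging classes. We assume an integer budget $m\ge2$, i.i.d.\ waiting times that do not depend on the amount stored, and fixed-size or probabilistic access in which each node is missed with probability $p$. The number of nodes is unrestricted. Let $\lambda=m(1-p)$. For new-better-than-used waiting times, the worst-case gain is exactly $1/(1-(1-1/m)^m)$ whenever $\lambda>1$. For increasing failure rate, the gain has a phase transition. It is exactly $1/(1-p^m)$ if $p<1/2$ and $m(1-2p)$ exceeds an absolute constant, and it is $1+(2p-1)^2/(16p\lambda)+O(\lambda^{-3/2})$ if $p\ge1/2$ and $\lambda\ge2$. As $\lambda\to\infty$, the gain tends to $1+1/e$ for increasing failure rate average, and is asymptotic to $\lambda/e$ for waiting times that are new better than used in expectation.
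\end{abstract}

\section{Introduction}

A distributed storage system (DSS) protects a file by keeping redundant data on several nodes. A given storage budget can be spent on a few full copies of the file, or on many small coded chunks. This choice affects both whether a user can recover the file and how quickly the user is served.

Early studies of storage allocation treat these two questions separately. The probability of recovery from a random set of nodes is studied in \cite{leong12,sardari}, and the expected delay when all nodes eventually respond is studied in \cite{leong11}. Noori, Soljanin and Ardakani \cite{noori} combined the two in one measure, the average service rate. They proved that minimal spreading, i.e., replication, maximizes it among quasi-symmetric allocations with an integer budget, under both fixed-size and probabilistic access. Their proof assumes exponential waiting times, and they proposed other distributions, the shifted exponential in particular, for further study.

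The follow-up papers \cite{peng18,peng21} consider large files, with scaled or shifted exponential delivery times that shrink with the chunk size. They give sufficient conditions for replication to be optimal, or not optimal, among quasi-symmetric allocations. There, coding is helped by the fact that smaller chunks arrive sooner. These papers leave open how much coding can gain in the setting of \cite{noori}, where the waiting time does not depend on the chunk size, once that time is not exponential.

In this work, we answer this question for the four standard aging classes of reliability theory,
\[
\mathrm{IFR}\subset\mathrm{IFRA}\subset\mathrm{NBU}\subset\mathrm{NBUE}.
\]
Each class contains the exponential distribution, and each expresses in its own way that time spent waiting is not wasted. We allow all allocations and any number of nodes. Let $m\ge2$ be the integer budget, $p$ the probability that a node is not accessed, and $\lambda=m(1-p)$. For i.i.d.\ waiting times, the supremum of the ratio between the service rate of an allocation and that of replication is the following, in both access models.

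\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\hline
Class & Worst-case gain & Range & Distribution that shows sharpness\\
\hline
IFR & $1/(1-p^m)$ & $p<1/2$, $m\ge C/(1-2p)$ & deterministic\\
IFR & $1+\frac{(2p-1)^2}{16p\lambda}+O(\lambda^{-3/2})$ & $p\ge1/2$, $\lambda\ge2$ & shifted exponential\\
IFRA & $1+1/e+O(\lambda^{-1/2})$ & $\lambda\ge2$ & exponential with a floor\\
NBU & $1/(1-(1-1/m)^m)$ & $\lambda>1$ & geometric\\
NBUE & $(1+o(1))\lambda/e$ & $\lambda\to\infty$ & exponential, then deterministic\\
\hline
\end{tabular}
\end{center}

\noindent Here, $C$ and all constants implied by $O(\cdot)$ are absolute.

The table shows how far the conclusion of \cite{noori} extends. For large $\lambda$, it is nearly true for every IFR distribution. It fails by a constant factor in the next two classes, and by an unbounded factor in the last. Even the geometric distribution, which is the memoryless distribution of a slotted system, lets coding win by a factor approaching $e/(e-1)$. No NBU system allows more, even if its nodes differ from each other and the accessed set has an arbitrary distribution.

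Several of our tools are classical. The comparison of order statistics from IFR and exponential distributions goes back to \cite{bp66}, and mean life bounds for series and parallel systems under aging assumptions appear in \cite{mp70}. Comparing a running task with a restarted one is a common device in the study of redundant requests \cite{koole,shah}. The factor $1-(1-1/m)^m$ is familiar from maximum coverage, and the two-coordinate rounding step in Lemma~\ref{lem:small} is the pipage step of \cite{ageev}. To our knowledge, the gains in the table have not been determined before.

Section~\ref{sec:model} describes the system and defines the gain. Section~\ref{sec:analysis} develops bounds on the service rate of a general allocation. Section~\ref{sec:gain} applies them to each of the four classes, and Section~\ref{sec:conc} lists what remains open.

\section{System Model and Problem Definition}\label{sec:model}

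We use the model of \cite{noori}, with general allocations and general waiting times.

\subsection{Storage Model}

A file of unit size is encoded by a maximum distance separable code and stored on $N$ nodes. An \emph{allocation} is a vector $x\in[0,1]^N$ with $\sum_i x_i=m$, where $2\le m\le N$ is an integer. For a set $A$ of nodes, let
\[
W_A=\sum_{i\in A}x_i,\qquad D_A=\sum_{i\in A}x_i(1-x_i).
\]
The file can be recovered from $A$ iff $W_A\ge1$. A \emph{quasi-symmetric} allocation stores $1/\alpha$ on each of $m\alpha$ nodes, for a positive integer $\alpha$. The case $\alpha=1$ is \emph{replication}.

\subsection{Data Access Model}

A request reaches a random set $\A$ of nodes. Fix $0\le p<1$, and let $q=1-p$ and $\lambda=mq$.

\subsubsection{Fixed-size access}
The set $\A$ is uniform among the subsets of size $r=qN$. In this model, $q$ is rational and $N$ is such that $r$ is an integer.

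\subsubsection{Probabilistic access}
Each node belongs to $\A$ independently with probability $q$.

We write $W=W_\A$ and $D=D_\A$, and let $K$ be the number of accessed copies under replication. Thus $\E W=\E K=\lambda$ and $\Pr(K=0)\le p^m$. The usual variance formulas give
\begin{equation}\label{eq:var}
\Var K-\Var W=\beta pq\sum_i x_i(1-x_i),
\end{equation}
where $\beta=N/(N-1)$ for fixed-size access and $\beta=1$ for probabilistic access.

In both models, any sum $Y=\sum_{i\in\A}y_i$ with $y_i\in[0,1]$ satisfies $\E e^{\theta Y}\le\exp((e^\theta-1)\E Y)$ for all real $\theta$. For fixed-size access, this uses the fact that sampling without replacement is dominated in convex order by sampling with replacement \cite[Theorem~4]{hoeffding}. Consequently,
\begin{equation}\label{eq:conc}
\Var Y\le\E Y,\qquad \Pr(Y\le\E Y/2)\le e^{-\E Y/8},\qquad \E|Y-\E Y|^3=O\big((1+\E Y)^{3/2}\big).
\end{equation}

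\subsection{Service Model}

Node $i$ delivers its content after a waiting time $X_i>0$ with finite mean. The $X_i$ are independent of each other and of $\A$, and their distributions do not depend on $x$. Except in Lemma~\ref{lem:restart}, Corollary~\ref{cor:linear} and Lemma~\ref{lem:round}, they have a common distribution function $F$. Let $\bar F=1-F$ and $\Lambda=-\ln\bar F$. Following \cite{bp75}, a waiting time $X$ with this distribution
\begin{itemize}
\item has \emph{increasing failure rate} (IFR) if $\Lambda$ is convex;
\item has \emph{increasing failure rate average} (IFRA) if $\Lambda(t)/t$ is nondecreasing;
\item is \emph{new better than used} (NBU) if $\bar F(s+t)\le\bar F(s)\bar F(t)$ for all $s,t\ge0$;
\item is \emph{new better than used in expectation} (NBUE) if $\E(X-t)_+\le\bar F(t)\,\E X$ for all $t\ge0$.
\end{itemize}
Each property implies the next. We allow $\Lambda=\infty$, so deterministic times are IFR.

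\subsection{Problem Definition}

If the accessed set is $A$, the download ends at time
\[
T_A=\min_{B\subseteq A:\,W_B\ge1}\ \max_{i\in B}X_i .
\]
As in \cite{noori}, the service rate of $A$ is $\mu_x(A)=1/\E T_A$, which is zero if $W_A<1$. The \emph{average service rate} is
\[
\mus(x)=\sum_A\Pr(\A=A)\,\mu_x(A).
\]
Let $\mur$ be its value for replication. For a class $\mathcal C$ of distributions and either access model, the \emph{worst-case gain} is
\[
G_{\mathcal C}(m,p)=\sup_{N,\ x,\ F\in\mathcal C}\ \frac{\mus(x)}{\mur}.
\]
All results below hold in both access models. The lower bounds use only quasi-symmetric allocations, with $N\to\infty$.

\section{Analysis of $\mus(x)$}\label{sec:analysis}

Let $\xi,\xi_1,\xi_2,\dots$ be independent exponential variables of mean one. Write $X_i=g(\xi_i)$, where the nondecreasing function $g$ is the generalized inverse of $\Lambda$. Then $T_A=g(U_A)$, where $U_A$ is the download time for the waiting times $\xi_i$. Define
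\[
\rho(w)=\frac1{\E g(\xi/w)}\quad(w>0),\qquad\rho(0)=0 .
\]
The function $\rho$ is nondecreasing, and $\rho(k)$ is the service rate of $k$ accessed copies. Hence $\mur=\E\rho(K)$.

If $F$ is IFR, then $g$ is concave. If $F$ is IFRA, then $g(t)/t$ is nonincreasing. In both cases $g$ is continuous, with $g(0):=g(0+)$, and
\begin{equation}\label{eq:laplace}
\frac1{\rho(w)}=g(0)+\int_0^\infty e^{-wt}\,dg(t).
\end{equation}
In both cases $\rho(w)/w$ is also nonincreasing, so that
\begin{equation}\label{eq:lip}
|\rho(z)-\rho(\lambda)|\le\rho(\lambda)\,|z/\lambda-1|\qquad(z\ge0).
\end{equation}

We begin with the rate of a widely spread allocation, which supplies all our lower bounds.

\begin{lem}\label{lem:spread}
Let $\lambda>1$ and $t^*=\ln\frac{\lambda}{\lambda-1}$. Suppose that $F\in\mathcal C$, that $g$ is continuous at $t^*$, and that $g(t)/(1+t)$ is bounded. Then
\[
G_{\mathcal C}(m,p)\ge\frac1{g(t^*)\,\E\rho(K)},\qquad\text{where }K\sim\mathrm{Bin}(m,q).
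\]
\end{lem}

\begin{IEEEproof}
Under probabilistic access, store $1/\alpha$ on each of $m\alpha$ nodes and let $\alpha\to\infty$. The number $k$ of these nodes that are accessed satisfies $k/\alpha\to\lambda$ in probability. Given $k\ge\alpha$, the variable $U_\A$ is the $\alpha$th smallest of $k$ exponentials. Its mean is $\sum_{j=k-\alpha+1}^k1/j$ and its variance is $\sum_{j=k-\alpha+1}^k1/j^2$. These tend to $t^*$ and $0$ as $k/\alpha\to\lambda$. The assumptions on $g$ then give $\E[g(U_\A)\mid k]\to g(t^*)$. Hence $\liminf\mus(x)\ge1/g(t^*)$.

For fixed-size access, first fix $\alpha$ and add empty nodes. As $N\to\infty$, the access pattern on the nonempty nodes converges to the probabilistic one. So $\mus(x)$ and $\mur$ converge to their values under probabilistic access.
\end{IEEEproof}

The next lemma compares a set of full copies with an arbitrary allocation, by running both on the same waiting times.

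\begin{lem}\label{lem:restart}
Let the $X_i$ be independent, let $W_A\ge1$, and let $\emptyset\ne S\subseteq A$. If $M=\min_{i\in S}X_i$ is NBUE, then
\[
\frac1{\E M}\ge\Pr(M\le T_A)\,\mu_x(A).
\]
\end{lem}

\begin{IEEEproof}
Let $T'=T_{A\setminus S}$, which may be infinite and is independent of $M$. Before time $M$, the sets $A$ and $A\setminus S$ deliver the same data. So the events $\{M>T_A\}$ and $\{M>T'\}$ coincide, and $T_A=T'$ on them. Conditioning on $T'$ and using the NBUE property,
\[
\E(M-T_A)_+=\E(M-T')_+\le\Pr(M>T')\,\E M=\Pr(M>T_A)\,\E M .
\]
Since $\E M\le\E T_A+\E(M-T_A)_+$, we obtain $\Pr(M\le T_A)\,\E M\le\E T_A$.
\end{IEEEproof}

\begin{corol}\label{cor:linear}
If the $X_i$ are independent and NBUE, then $\mu_x(A)\le\sum_{i\in A}x_i/\E X_i$.
\end{corol}

\begin{IEEEproof}
Assume $W_A\ge1$. Apply Lemma~\ref{lem:restart} to $S=\{i\}$, multiply by $x_i$, and sum over $i\in A$. The nodes that have responded by time $T_A$ hold at least one unit of data, so $\sum_{i\in A}x_i\Pr(X_i\le T_A)\ge1$.
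\end{IEEEproof}

For exponential waiting times, we need a sharper bound, with a penalty for fractional chunks.

\begin{lem}\label{lem:exp}
If $W_A\ge1$, then
\[
\frac1{\E U_A}\le Z_A:=W_A-\frac{D_A}{2W_A+1}.
\]
\end{lem}

\begin{IEEEproof}
Write $w=W_A$. Let $Y(t)$ be the amount of data delivered by time $t$, and let $f(y)=y+y^2/(2w)$. Each pending node $i$ responds at rate one and raises $f(Y)$ by $x_i(1+Y/w)+x_i^2/(2w)$. The pending nodes hold $w-Y$ in total, and $\sum_{i\in A}x_i^2=w-D_A$. So the drift of $f(Y)$ is at most
\[
(w-Y)\Big(1+\frac Yw\Big)+\frac{w-D_A}{2w}\le w+\frac{w-D_A}{2w}.
\]
Since $f(Y(U_A))\ge f(1)$, Dynkin's formula gives $2w+1\le(2w^2+w-D_A)\,\E U_A$, which is the claim.
\end{IEEEproof}

We now pass from exponential to IFR and IFRA waiting times. We use the theorem of Birnbaum, Esary and Marshall \cite{bem} that a coherent system of independent IFRA components has an IFRA lifetime. In particular, $U_A$ is IFRA whenever $W_A\ge1$.

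\begin{lem}\label{lem:compare}
For every set $A$:
\begin{enumerate}
\item[(a)] if $F$ is IFR, then $\mu_x(A)\le\rho(Z_A)$;
\item[(b)] if $F$ is IFRA, then $\mu_x(A)\le(1+1/e)\,\rho(W_A)$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Assume $W_A\ge1$, and let $\tau=\E U_A$ and $U=U_A/\tau$. Then $U$ is IFRA with mean one. By Lemma~\ref{lem:exp}, $\rho(1/\tau)\le\rho(Z_A)\le\rho(W_A)$. After replacing $g(t)$ by $g(\tau t)$, it therefore suffices to prove $\E g(\xi)\le\E g(U)$ in case (a), and $\E g(\xi)\le(1+1/e)\E g(U)$ in case (b).

(a) The function $\Pr(U>t)-e^{-t}$ has integral zero and changes sign at most once, from positive to negative. Hence $\E\min(U,t)\ge\E\min(\xi,t)$ for all $t$. The claim follows because $g$ is concave and nondecreasing.

(b) Since $g(u+\xi)\le g(u)(1+\xi/u)$, we have
\[
h(u):=g(u)+\frac ue\big(\E g(u+\xi)-g(u)\big)\le(1+1/e)\,g(u).
\]
Also, $\E g(u+\xi)-g(u)=\int_u^\infty e^{u-t}dg(t)$ and $e^{u-1}\ge u$. Therefore
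\[
\E h(U)\ge g(0)+\int_0^\infty\Big(\Pr(U>t)+e^{-t}\,\E[U^2;U\le t]\Big)dg(t).
\]
By (\ref{eq:laplace}), it is enough to show that the integrand is at least $e^{-t}$. Fix $t>0$ and write $\Pr(U>t)=e^{-z}$. We must prove
\begin{equation}\label{eq:ifra}
\E[U^2;U\le t]\ge1-e^{t-z}.
\end{equation}
This is trivial if $z\le t$. Otherwise, write $t=(1-s^2)z$ with $0<s<1$. The IFRA property gives $\Pr(U>u)\le e^{-zu/t}$ for $u\ge t$. Thus
\[
\E[U;U>t]\le te^{-z}(1+1/z)=(1-s^2)(1+z)e^{-z}\le e^{-sz},
\]
where the last step follows from
\[
e^{(1-s)z}=e^s\,e^{(1-s)(1+z)-1}\ge(1+s)(1-s)(1+z).
\]
So $\E[U;U\le t]\ge1-e^{-sz}$, and the Cauchy--Schwarz inequality gives
\[
\E[U^2;U\le t]\ge\frac{(1-e^{-sz})^2}{1-e^{-z}}\ge1-e^{-s^2z}.
\]
The second inequality holds because $\ln(1-e^{-y})$ is concave in $\ln y$: its derivative with respect to $\ln y$ is the decreasing function $y/(e^y-1)$. This proves (\ref{eq:ifra}).
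\end{IEEEproof}

\section{Worst-Case Gain of Coding}\label{sec:gain}

\subsection{NBU Waiting Times}

Our first upper bound needs no symmetry among the nodes.

\begin{lem}\label{lem:round}
Let the $X_i$ be independent and NBU, with possibly different distributions, and let $\A$ have any distribution. For every allocation $x$, replication on some set of $m$ nodes has average service rate at least
\[
\big(1-(1-1/m)^m\big)\,\mus(x).
\]
\end{lem}

\begin{IEEEproof}
Draw $m$ nodes independently, choosing node $i$ with probability $x_i/m$ in each draw. Store a full copy on the set $S$ of nodes drawn.

Fix $A$ with $W_A\ge1$, and let $B=\{i\in A:X_i\le T_A\}$, where $T_A$ refers to the allocation $x$. A minimum of independent NBU variables is NBU, and hence NBUE. By Lemma~\ref{lem:restart} applied to $S\cap A$, the copies serve $A$ at rate at least
\[
\Pr(S\cap B\ne\emptyset\mid S)\,\mu_x(A).
\]
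This is also true when $S\cap A$ is empty.

The set $B$ is independent of $S$ and always has $W_B\ge1$. So each draw lands in $B$ with probability at least $1/m$, and $\Pr(S\cap B\ne\emptyset)\ge1-(1-1/m)^m$. Averaging over $S$ and $A$ shows that some $S$ achieves the stated rate. If $|S|<m$, adding copies does not lower the rate.
\end{IEEEproof}

The bound is matched by a slotted system.

\begin{lem}\label{lem:geom}
If $\lambda>1$, geometric waiting times give gains arbitrarily close to $1/(1-(1-1/m)^m)$.
\end{lem}

\begin{IEEEproof}
Let $t_0>t^*$ and $g(t)=\lceil t/t_0\rceil$. Then $\bar F(t)=e^{-t_0\lfloor t\rfloor}$, which is NBU. We have $g(t^*)=1$ and $\rho(k)=1-e^{-kt_0}$. For binomial $K$,
\[
\E\rho(K)=1-\big(1-q(1-e^{-t_0})\big)^m .
\]
Since $1-e^{-t^*}=1/\lambda$, this tends to $1-(1-1/m)^m$ as $t_0\downarrow t^*$. Now apply Lemma~\ref{lem:spread}.
\end{IEEEproof}

Lemmas~\ref{lem:round} and~\ref{lem:geom} give the following theorem.

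\begin{theo}\label{thm:nbu}
If $\lambda>1$, then
\[
G_{\mathrm{NBU}}(m,p)=\frac1{1-(1-1/m)^m}.
\]
The right-hand side is an upper bound for every $p<1$.
\end{theo}

The gain is $4/3$ for two copies and $27/19$ for three, and it increases to $e/(e-1)\approx1.582$. When $\lambda>1$ it does not depend on $p$, so it is present even if every node is accessed.

Small systems can come close to the bound. Take $N=30$ and $r=5$, as in the examples of \cite{noori}, with $m=6$ and all waiting times equal to one. Spreading over all nodes has rate $1$, whereas replication has rate $1-\binom{24}5/\binom{30}5\approx0.702$. The gain is about $1.425$, and the bound is about $1.504$.

\subsection{IFR Waiting Times}

Two effects compete in this class. Spreading makes the amount of accessed data less variable, which can raise the average rate. It also incurs the penalty in Lemma~\ref{lem:exp}. We show that, for large budgets, they balance at $p=1/2$.

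Throughout this subsection, $\ell(u)=\E g(u\xi)=1/\rho(1/u)$. This function is smooth, concave and nondecreasing on $(0,\infty)$.

\begin{lem}\label{lem:small}
There is an absolute constant $C$ with the following property. If $F$ is IFR, $p<1/2$ and $m\ge C/(1-2p)$, then every allocation satisfies
\[
\mus(x)\le\frac{\mur}{\Pr(K\ge1)}.
\]
\end{lem}

\begin{IEEEproof}
If $g$ is constant, then $\mus(x)\le\rho(1)=\mur/\Pr(K\ge1)$. So assume that $g$ is not constant, and put $\delta=1-2p$.

\emph{Step 1: a relaxation.} Let $\psi=1/\ell$, which is convex and decreasing, and let $\sigma=-\psi'=\ell'/\ell^2>0$. By (\ref{eq:laplace}), $u^2\ell'(u)=\int te^{-t/u}dg(t)$ is nondecreasing in $u$. So is $u/\ell(u)$. Hence
\begin{equation}\label{eq:sigma}
\sigma(u)\text{ is nonincreasing, and }u^4\sigma(u)\text{ is nondecreasing.}
\end{equation}
Define
\[
v_A=\frac1{W_A}+\frac{D_A}{2(W_A+1)^3},\qquad \Phi(x)=\E\,\psi\big(\min(v_\A,1)\big),
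\]
with $v_A=\infty$ if $W_A=0$. If $W_A>0$, then $0<Z_A\le W_A$ and
\[
\frac1{Z_A}=\frac1{W_A}+\frac{D_A}{W_AZ_A(2W_A+1)}\ge v_A .
\]
Lemma~\ref{lem:compare}(a) thus gives $\mus(x)\le\Phi(x)$.

For replication, $\Phi=\mur+\Pr(K=0)\rho(1)$. This is at most $\mur/\Pr(K\ge1)$, because $\mur\ge\Pr(K\ge1)\rho(1)$. So it suffices to show that the continuous function $\Phi$ is maximized by replication.

\emph{Step 2: moving data between two nodes.} Suppose that a maximizer $x$ has a coordinate in $(0,1)$. As $m$ is an integer, it has two such coordinates, $x_i$ and $x_j$. Replace them by $x_i+t$ and $x_j-t$, and let $\mathcal L$ be the family of sets with $v_A<1$ at $t=0$. The function
\[
\phi(t)=\sum_{A\in\mathcal L}\Pr(\A=A)\,\psi(v_A(t))+\Pr(\A\notin\mathcal L)\,\psi(1)
\]
is smooth near zero. It is at most the value of $\Phi$ at the perturbed allocation, with equality at $t=0$. Hence $\phi''(0)\le0$.

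On the other hand, the convexity of $\psi$ gives $\phi''(0)\ge\E c_\A$, where $c_A=-\sigma(v_A)v_A''(0)$ for $A\in\mathcal L$ and $c_A=0$ otherwise. We will reach a contradiction by showing that $\E c_\A>0$.

Every $A\in\mathcal L$ has $W_A>1$. If $A$ contains neither $i$ nor $j$, then $v_A''=0$. If it contains both, then
\begin{equation}\label{eq:both}
v_A''=-2(W_A+1)^{-3}.
\end{equation}
If it contains exactly one of them, which stores the amount $a$, then
\begin{equation}\label{eq:one}
v_A''=\frac2{W_A^3}-\frac1{(W_A+1)^3}-\frac{3(1-2a)}{(W_A+1)^4}+\frac{6D_A}{(W_A+1)^5}.
\end{equation}
Since $D_A\le W_A$, the value in (\ref{eq:one}) is at most $3$, and it equals $W_A^{-3}(1+O(1/W_A))$.

\emph{Step 3: comparing the two cases.} Let $\pi_2=\Pr(i,j\in\A)$ and $\pi_1=\Pr(i\in\A,\,j\notin\A)$. In both access models, $\pi_1+\pi_2=q$ and $\pi_2\ge q(q-1/N)$. Since $q>1/2$ and $N\ge m$,
\begin{equation}\label{eq:pi}
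\pi_2-\pi_1\ge\delta/2-2/m .
\end{equation}
Let $R$ be distributed as $\A\setminus\{i,j\}$ given that both nodes are accessed. Let $R'$ be distributed as $\A\setminus\{i,j\}$ given that exactly one is accessed. We couple them as follows. For probabilistic access, or if $\pi_1=0$, take $R'=R$. Otherwise, obtain $R'$ by adding to $R$ one uniformly chosen node outside $R\cup\{i,j\}$. Then $\E c_\A=\E\Gamma$, where
\[
\Gamma=\pi_2\,c_{R\cup\{i,j\}}+\pi_1\,c_{R'\cup\{i\}}+\pi_1\,c_{R'\cup\{j\}}.
\]
Put $w=W_R\le m$. Each of these three sets holds between $w$ and $w+2$ units of data.

If $w\ge2$, all three sets lie in $\mathcal L$ and have $1/(w+2)\le v_A\le1/w+1/(2w^2)$. By (\ref{eq:sigma}), they satisfy $\sigma(v_A)=\sigma(1/w)(1+O(1/w))$. Combining this with (\ref{eq:both})--(\ref{eq:pi}),
\[
\Gamma\ge\frac{2\sigma(1/w)}{w^3}\big(\pi_2-\pi_1-O(1/w)\big)\ge\frac{\sigma(1/w)}{w^3}\Big(\delta-\frac bw\Big)
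\]
for an absolute constant $b\ge1$.

Let $w_0=2b/\delta\ge2$ and $\sigma_0=\sigma(1/(w_0+2))$. The last bound shows that $\Gamma\ge0$ if $w\ge w_0$, and that $\Gamma\ge\sigma_0\delta/(2m^3)$ if $w\ge w_0+2$. If $w<w_0$, all three sets have $v_A\ge1/(w_0+2)$, so $\sigma(v_A)\le\sigma_0$. In that case (\ref{eq:both}) and (\ref{eq:one}) give $\Gamma\ge-6\pi_1\sigma_0\ge-3\sigma_0$.

Finally, $\E w\ge(m-2)(q-2/m)$. If $C$ is large and $m\ge C/\delta$, then $\E w\ge m/3$ and $w_0+2\le m/6$. The set $R$ is itself a fixed-size or probabilistic sample of the other $N-2$ nodes. So (\ref{eq:conc}) gives $\Pr(w<w_0+2)\le e^{-m/24}$. Using $\delta\ge C/m$, we conclude that
\[
\E\Gamma\ge\sigma_0\Big(\big(1-e^{-m/24}\big)\frac C{2m^4}-3e^{-m/24}\Big),
\]
which is positive for all $m\ge C$ when $C$ is large enough.
\end{IEEEproof}

For $p\ge1/2$, we use a second-order expansion that is uniform over distributions and allocations.

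\begin{lem}\label{lem:large}
If $p\ge1/2$ and $\lambda\ge2$, then
\[
G_{\mathrm{IFR}}(m,p)=1+\frac{(2p-1)^2}{16p\lambda}+O(\lambda^{-3/2}).
\]
\end{lem}

\begin{IEEEproof}
Since $1\le G_{\mathrm{IFR}}\le e/(e-1)$ by Theorem~\ref{thm:nbu}, we may assume that $\lambda$ is large.

Let $L=1/\rho$. For $1\le j\le3$, (\ref{eq:laplace}) gives
\[
|w^jL^{(j)}(w)|=\int(wt)^je^{-wt}dg(t)=O(L(w/2))=O(L(w)).
\]
Hence $w^j\rho^{(j)}(w)=O(\rho(w))$. It follows that, for all $z\ge0$,
\begin{equation}\label{eq:taylor}
\rho(z)=\rho(\lambda)+\rho'(\lambda)(z-\lambda)+\tfrac12\rho''(\lambda)(z-\lambda)^2+O\big(\rho(\lambda)|z/\lambda-1|^3\big).
\end{equation}
For $|z-\lambda|\le\lambda/2$, this is Taylor's theorem. For other $z$, every term is of the order of the remainder, by (\ref{eq:lip}).

Let $\kappa=\lambda\rho'(\lambda)/\rho(\lambda)$. The concavity of $\ell$ says that $w^2\rho'(w)/\rho(w)^2$ is nondecreasing. Differentiating at $w=\lambda$,
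\begin{equation}\label{eq:kappa}
\lambda^2\rho''(\lambda)/\rho(\lambda)\ge2\kappa^2-2\kappa,
\end{equation}
with equality when $g$ is affine.

\emph{Upper bound.} Let $d=\frac1m\sum_ix_i(1-x_i)\in[0,1]$, so that $\E D=\lambda d$. Write $Z=Z_\A=W-\zeta$, where $\zeta=D/(2W+1)\in[0,1/2]$. On the event $W\ge\lambda/2$,
\[
|\zeta-d/2|\le\big(|D-\lambda d|+|W-\lambda|+1\big)/\lambda .
\]
Together with (\ref{eq:var}) and (\ref{eq:conc}), this yields
\[
\E Z=\lambda-\frac d2+O(\lambda^{-1/2}),\qquad
\E(Z-\lambda)^2=\Var K-p\lambda d+O(\lambda^{1/2}).
\]
The third absolute moments of $Z-\lambda$ and $K-\lambda$ are $O(\lambda^{3/2})$. We now apply (\ref{eq:taylor}) to $Z$ and to $K$, and then use (\ref{eq:kappa}):
\begin{align*}
\frac{\E\rho(Z)-\E\rho(K)}{\rho(\lambda)}
&=-\frac d2\cdot\frac{\rho'(\lambda)+p\lambda\rho''(\lambda)}{\rho(\lambda)}+O(\lambda^{-3/2})\\
&\le\frac d\lambda\Big(\big(p-\tfrac12\big)\kappa-p\kappa^2\Big)+O(\lambda^{-3/2}).
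\end{align*}
The quadratic in $\kappa$ has maximum $(2p-1)^2/(16p)$, attained at $\kappa=(2p-1)/(4p)$. The upper bound follows, since $\mus(x)\le\E\rho(Z)$ by Lemma~\ref{lem:compare}(a), and $\mur=\rho(\lambda)(1+O(1/\lambda))$ by (\ref{eq:taylor}).

\emph{Lower bound.} For $p=1/2$, it suffices that $G_{\mathrm{IFR}}\ge1$. For $p>1/2$, take the shifted exponential
\[
g(t)=\Delta+t,\qquad\Delta=\frac{2p+1}{(2p-1)\lambda}.
\]
Then $\rho(w)=w/(1+\Delta w)$ and $\kappa=(2p-1)/(4p)$. Also, $1/g(t^*)=\rho(1/t^*)$ and $1/t^*=\lambda-\frac12+O(1/\lambda)$. For binomial $K$, (\ref{eq:taylor}) and the equality in (\ref{eq:kappa}) give
\[
\frac1{g(t^*)}=\rho(\lambda)\Big(1-\frac\kappa{2\lambda}+O(\lambda^{-2})\Big),\qquad
\E\rho(K)=\rho(\lambda)\Big(1+\frac{p(\kappa^2-\kappa)}\lambda+O(\lambda^{-3/2})\Big).
\]
Lemma~\ref{lem:spread} completes the proof.
\end{IEEEproof}

For deterministic waiting times and $\lambda>1$, Lemma~\ref{lem:spread} gives $G_{\mathrm{IFR}}\ge1/(1-p^m)$. Recall also that $\Pr(K\ge1)\ge1-p^m$. Combining these facts with Lemmas~\ref{lem:small} and~\ref{lem:large}, we obtain the following theorem.

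\begin{theo}\label{thm:ifr}
There is an absolute constant $C$ such that
\[
G_{\mathrm{IFR}}(m,p)=
\begin{cases}
\dfrac1{1-p^m}, & p<\frac12,\ m\ge\dfrac C{1-2p},\\[3mm]
1+\dfrac{(2p-1)^2}{16p\lambda}+O(\lambda^{-3/2}), & p\ge\frac12,\ \lambda\ge2.
\end{cases}
\]
\end{theo}

In the first regime, replication loses only through the requests that reach no copy. Conditioned on reaching a copy, its average rate is at least the rate of any allocation. Thus, for fixed $p$, the excess gain $G_{\mathrm{IFR}}-1$ decays exponentially in $m$ when $p<1/2$, but only as $1/m$ when $p>1/2$. In the latter case, a shifted exponential is the worst IFR distribution to leading order.

\subsection{IFRA Waiting Times}

Here the constant in Lemma~\ref{lem:compare}(b) turns out to be the answer.

\begin{theo}\label{thm:ifra}
If $\lambda\ge2$, then $G_{\mathrm{IFRA}}(m,p)=1+1/e+O(\lambda^{-1/2})$.
\end{theo}

\begin{IEEEproof}
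By (\ref{eq:conc}) and (\ref{eq:lip}), both $\E\rho(W)$ and $\E\rho(K)$ lie between $\rho(\lambda)(1-\lambda^{-1/2})$ and $\rho(\lambda)(1+\lambda^{-1/2})$. The upper bound now follows from Lemma~\ref{lem:compare}(b).

For the lower bound, take $g(t)=\max(t,t^*)$. Then $\Lambda(t)/t$ is $0$ for $t<t^*$ and $1$ afterwards, so $F$ is IFRA. Since $\lambda t^*=1+O(1/\lambda)$,
\[
\frac1{g(t^*)\rho(\lambda)}=1+\frac{e^{-\lambda t^*}}{\lambda t^*}=1+\frac1e+O(1/\lambda).
\]
Now apply Lemma~\ref{lem:spread}.
\end{IEEEproof}

\subsection{NBUE Waiting Times}

In the largest class, no constant bound is possible.

\begin{theo}\label{thm:nbue}
As $\lambda\to\infty$, uniformly in $p$, we have $G_{\mathrm{NBUE}}(m,p)=(1+o(1))\,\lambda/e$.
\end{theo}

\begin{IEEEproof}
\emph{Lower bound.} Let $t_0=1/(\lambda-1)>t^*$. Take $g(t)=t$ for $t\le t_0$, and $g(t)=t_0+1$ for $t>t_0$. The mean residual waiting time equals one up to time $t_0$ and decreases afterwards, so $F$ is NBUE. The minimum of $k$ waiting times exceeds one with probability at least $e^{-kt_0}$. Hence $\rho(k)\le e^{kt_0}$, and
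\[
\E\rho(K)\le\exp\big(\lambda(e^{t_0}-1)\big)=e+o(1).
\]
Since $1/g(t^*)=1/t^*\sim\lambda$, Lemma~\ref{lem:spread} gives the bound.

\emph{Upper bound.} Scale time so that the mean waiting time is one. Corollary~\ref{cor:linear} gives $\mu_x(A)\le W_A$, and so $\mus(x)\le\lambda$. Fix $0<\epsilon<1/2$ and consider two cases.

First suppose that $F(\epsilon)\le(1-2\epsilon)/\lambda$. If $W_A\le(1+\epsilon)\lambda$, Markov's inequality gives $\Pr(T_A\le\epsilon)\le W_AF(\epsilon)\le1-\epsilon$. Thus $\mu_x(A)\le\epsilon^{-2}$ for such $A$, and
\[
\mus(x)\le\epsilon^{-2}+\E[W;\,W>(1+\epsilon)\lambda]\le\epsilon^{-2}+(1+1/\epsilon)\frac{\Var W}{\epsilon\lambda}\le3\epsilon^{-2}.
\]
Since $\mur\ge\Pr(K\ge1)\ge1-1/\lambda$, the gain in this case is at most $6\epsilon^{-2}$ for $\lambda\ge2$.

Now suppose that $F(\epsilon)>(1-2\epsilon)/\lambda$. For $k\ge1$, the NBUE property gives
\[
\frac1{\rho(k)}=\int_0^\infty\bar F(t)^k\,dt\le\epsilon+\bar F(\epsilon)^{k-1}\int_\epsilon^\infty\bar F(t)\,dt\le\epsilon+\bar F(\epsilon)^k .
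\]
If $k\ge(1-\epsilon)\lambda$, this is at most $\epsilon+e^{3\epsilon-1}$. By Chebyshev's inequality, $K\ge(1-\epsilon)\lambda$ with probability at least $1-1/(\epsilon^2\lambda)$. So, for $\lambda>\epsilon^{-2}$, the gain is at most
\[
\frac{\lambda\,(\epsilon+e^{3\epsilon-1})}{1-1/(\epsilon^2\lambda)}.
\]
Letting $\lambda\to\infty$ and then $\epsilon\to0$ completes the proof.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

We measured how much an arbitrary allocation of an integer budget can improve on the average service rate of replication when waiting times are not exponential. For fixed $p$ and $m\to\infty$, the worst-case gain tends to $1$ for IFR distributions, to $1+1/e$ for IFRA distributions, and to $e/(e-1)$ for NBU distributions. It grows linearly in $m$ for NBUE distributions.

Some ranges remain open. For $\lambda\le1$, we have only upper bounds. The IFRA and NBUE gains, and the IFR gain for $p\ge1/2$, are determined only asymptotically. We have not computed the constant $C$ in Theorem~\ref{thm:ifr}. Finally, our results concern the average service rate as defined in \cite{noori}, and they do not address queueing among concurrent requests.

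\end{document}
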